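# The number of degrees of freedom of the Fisher-Rao gradient flow in time-dependent mean-field min-max games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fixed convex-concave game with entropy regularization, the Fisher-Rao gradient flow forgets its initial condition, however weak the regularization. We determine how much it can remember when the game changes with time. If the interaction is bounded by $L$ and the regularization parameter is $\sigma$, the attractor has dimension at most $4L^2/\sigma^4$, whatever the strategy spaces and the time dependence. This is optimal to within one. For every integer $k<4L^2/\sigma^4$, a fixed zero-sum matrix game with sinusoidal linear terms can imitate any $k$-dimensional dynamical system. In particular, the threshold for chaos is exactly $\sigma^2=2L$. For convex-concave games within $\delta$ of a fixed one, the largest dimension is of order $L^2\sigma^{-4}\min\{1,\delta^2\sigma^{-4}\}$, rounded down.

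## 1 Introduction

Min-max games over probability measures model the training of generative adversarial networks, robust learning and competitive reinforcement learning. Lascu, Majka and Szpruch (2024) proved that the Fisher-Rao (FR) gradient flow solves the entropy-regularized version of such a game exponentially fast. Their rate does not depend on the strength of the interaction, and both players move at the same speed. The Wasserstein flow has no such guarantee (Mourrat and Pillaud-Vivien, 2026).

In these applications the payoff seldom stays fixed, since data batches rotate and reference policies are updated. In Euclidean geometry, strong convexity-concavity pulls any two trajectories together regardless of the time dependence. The Lyapunov function of the FR flow, however, only compares a trajectory with a fixed equilibrium. This leaves two questions. Does the FR flow still forget where it started? If not, how complicated can this infinite-dimensional system become? We answer both, with sharp constants.

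### 1.1 Notation and setup

Let $\pi,\rho$ be reference probability measures on strategy spaces $\mathcal X,\mathcal Y$, and put $\tau=\sigma^2/2>0$. At time $t$ the players face

$$\min_\nu\max_\mu\; F_t(\nu,\mu)+\tau\,\mathrm{D_{KL}}(\nu|\pi)-\tau\,\mathrm{D_{KL}}(\mu|\rho).\tag{1}$$

We regard a pair $m=(\nu,\mu)$ as one measure on the disjoint union $\Omega=\mathcal X\sqcup\mathcal Y$. When it has a density with respect to $(\pi,\rho)$, we use the same letter for it. Let $Z$ be the space of bounded measurable functions on $\Omega$, with the supremum norm $\|\cdot\|$. We collect the flat derivatives in

$$G_t(m)=\Big(\frac{\delta F_t}{\delta\nu}(m,\cdot),\,-\frac{\delta F_t}{\delta\mu}(m,\cdot)\Big)\in Z .$$

They are defined up to additive constants, and any version may be used.

### 1.2 Fisher-Rao gradient flow in a changing game

The FR flow of (1) is

$$\partial_t m_t=-\big(G_t(m_t)+\tau\log m_t-c_t\big)m_t ,$$

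where $c_t$ is constant on $\mathcal X$ and on $\mathcal Y$ and preserves both masses. For $z=(u,v)\in Z$, let $\Gamma(z)$ be the pair of probability measures proportional to $e^u\pi$ and $e^v\rho$. The solutions with bounded log-densities are the curves $m_t=\Gamma(z_t)$, where the *scores* $z_t$ solve

$$\dot z_t=-\tau z_t-G_t(\Gamma(z_t)).\tag{2}$$

Starting (2) in $Z$ amounts to the ratio condition of Lascu et al. (2024).

We write $\Phi_{s,t}$ for the solution map of (2). The (pullback) *attractor* $\mathcal A_t$ is the set of values $\Gamma(z_t)$ of solutions that are defined and bounded on all of $\mathbb R$. Its *dimension* means its upper box-counting dimension, either in total variation or in the uniform distance between log-densities. Our results hold for both.

#### 1.2.1 Sketch of the dimension bound

Suppose $F_t$ is bilinear with a kernel bounded by $L$. The entropy contracts $k$-dimensional volumes of scores at rate $k\tau$. If $m_t$ were frozen, the linearized interaction would be a Hilbert-Schmidt operator on $L^2(m_t)$, and it could expand such volumes at a rate of order $L\sqrt k$ at most. The two effects balance at $k\approx(L/\tau)^2$.

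The difficulty is that $L^2(m_t)$ moves with the solution, and comparing it with a fixed Hilbert space costs factors exponential in $1/\tau$. We instead view $k$ tangent vectors as maps $\mathcal X\to\mathbb R^k$ and $\mathcal Y\to\mathbb R^k$, and enclose their ranges in evolving ellipsoids with matrices $P_t$ and $Q_t$. These control the covariances under all probability measures at once. The Lyapunov function

$$t\mapsto\log|\det(P_t+iQ_t)|$$

then yields the exact rate $L\sqrt k-k\tau$.

### 1.3 Our contribution

We prove that $\dim\mathcal A_t\le(L/\tau)^2$, and we improve this bound for nearly stationary convex-concave games (Theorem 2.2). The first bound is attained to within one, and the second up to a universal factor and rounding (Theorem 2.3). Finally, $\tau=L/\sqrt k$ is the exact threshold below which arbitrary $k$-dimensional dynamics occur (Theorem 2.4).

### 1.4 Related works

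For finite strategy sets, (2) is the smooth Q-learning dynamics (Sato and Crutchfield, 2003). Convergence in fixed games was proved by Leonardos et al. (2021) for zero-sum network games, and by Lascu et al. (2024) for convex-concave mean-field games. Without convexity, convergence under strong regularization is known for Q-learning (Hussain et al., 2023a) and for the best response flow (Lascu and Majka, 2025). The case $L<\tau$ of our result is an elementary contraction of that kind. Hussain et al. (2023b) confine Q-learning to a neighbourhood of equilibrium in nearly zero-sum games, much as Lemma 3.2 does. These results do not bound the dimension of the dynamics once convergence fails.

For time-dependent games, Duvocelle et al. (2023) prove tracking of slowly moving equilibria. Without regularization, Fiez et al. (2021) prove recurrence in periodic zero-sum games with a common equilibrium, and Fujimoto et al. (2024) find divergence caused by resonance.

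Galla and Farmer (2013) observed high-dimensional attractors of regularized learning numerically, in fixed random general-sum games. Andrade et al. (2021) showed that unregularized replicator dynamics in general matrix games approximate arbitrary dynamical systems. We are not aware of an earlier dimension bound that is independent of the number of strategies, or of an exact regularization threshold for universality.

Deducing dimension bounds from volume contraction is classical (Douady and Oesterlé, 1980; Constantin et al., 1985), as are covering arguments for attractors in Banach spaces (Mañé, 1981). Evolving enclosing ellipsoids come from control theory (Schweppe, 1973). The factor $\sqrt k$ is related to the projection theorem of Kadec and Snobar (1971).

## 2 Main results

Continuity in $m$ refers to total variation.

**Assumption 1** (First order flat derivatives). The map $(t,m)\mapsto G_t(m)\in Z$ is continuous and has relatively compact range.

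**Assumption 2** (Second order flat derivatives). There are measurable kernels $H_t(m;\omega,\omega')$ such that

$$G_t(m')-G_t(m)=\int_0^1\!\!\int_\Omega H_t\big(m+r(m'-m);\cdot,\omega'\big)(m'-m)(\mathrm d\omega')\,\mathrm dr .$$

In the supremum norm, $H_t(m)$ is continuous in $(t,m)$, with a modulus of continuity in $m$ that does not depend on $t$. Moreover, $|H_t|$ is at most $L_{\mathcal X}$ on $\mathcal X^2$, at most $L_{\mathcal Y}$ on $\mathcal Y^2$, and at most $L_0$ elsewhere. The *interaction strength* is

$$L=L_0+L_1,\qquad L_1=(L_{\mathcal X}^2+L_{\mathcal Y}^2)^{1/2}.$$

The next assumption is needed only for the improved bound.

**Assumption 3** (Convexity-concavity and near-stationarity). Every $F_t$ is convex in $\nu$ and concave in $\mu$. There are $\delta\ge0$ and $m^*=\Gamma(z^*)$ such that, for every $t$, the function $G_t(m^*)+\tau z^*$ is within $\delta$ of a function that is constant on $\mathcal X$ and on $\mathcal Y$.

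The second condition holds if the flat derivatives of $F_t$ stay within $\delta$ of those of a fixed game whose regularized equilibrium is $m^*$.

**Remark 2.1.** We call

$$F_t(\nu,\mu)=\iint f\,\mathrm d\nu\,\mathrm d\mu+\int\alpha_t\,\mathrm d\nu-\int\beta_t\,\mathrm d\mu\tag{3}$$

a *driven game* if $\mathcal X,\mathcal Y$ are compact, $f$ is continuous and independent of $t$ with $|f|\le L$, and $\alpha_t,\beta_t$ are continuous and sinusoidal in $t$ with a common frequency. Its *amplitude* is the supremum of $|\alpha_t|$ and $|\beta_t|$. A driven game satisfies Assumptions 1–3, with interaction strength $L$ and with $\delta$ equal to the amplitude. It is a fixed zero-sum game with moving reference measures proportional to $e^{-\alpha_t/\tau}\pi$ and $e^{-\beta_t/\tau}\rho$.

Fix $R\ge\tau^{-1}\sup\|G_t(m)\|$, and let $\mathcal B$ be the closed ball of radius $R$ in $Z$. By Duhamel's formula, $\mathcal B$ is forward invariant and contains every solution that is bounded on $\mathbb R$.

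**Theorem 2.2.** *Suppose that Assumptions 1 and 2 hold, and set $L_*=L$. If Assumption 3 also holds, set instead*

$$L_*=L\min\{1,\,26\,\delta/\tau\}.$$

*(i) For every $d>(L_*/\tau)^2$ there is $C$ with the following property. For all $\varepsilon\in(0,\frac12)$ and $t\ge s+C\log(1/\varepsilon)$, the set $\Phi_{s,t}(\mathcal B)$ is covered by $C\varepsilon^{-d}$ sets of diameter at most $\varepsilon$. Consequently, for all $t$,*

$$\dim\mathcal A_t\le\Big(\frac{L_*}{\tau}\Big)^2\le\frac{4L^2}{\sigma^4}.$$

*(ii) If $0<\gamma<\tau-L_*$, there is $C$ such that $\|\Phi_{s,t}(z)-\Phi_{s,t}(z')\|\le Ce^{-\gamma(t-s)}\|z-z'\|$ for all $z,z'\in\mathcal B$ and $t\ge s$.*

For $\delta=0$ we recover exponential convergence to equilibrium at every $\sigma>0$. The bound with $L_*=L$ uses neither convexity nor the fact that both components of $G_t$ come from one payoff. It therefore also covers non-convex and general-sum games. The next theorem shows that restricting to zero-sum games does not improve it.

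**Theorem 2.3.** *In each of the following cases, there is a driven game with $|f|\le L$ whose attractor contains a $k$-dimensional $C^1$ disc at all times.*

*(i) $L\ge(1+\varepsilon)\tau\sqrt k$ for some $\varepsilon>0$. The amplitude can be taken at most $C_\varepsilon\tau$, where $C_\varepsilon$ depends only on $\varepsilon$.*

*(ii) $\frac1{24}L\min\{1,\delta/\tau\}>\tau\sqrt k$. The amplitude can be taken at most $\delta$.*

Thus the supremum of $\dim\mathcal A_t$ over driven games lies in $[4L^2/\sigma^4-1,\;4L^2/\sigma^4]$. Since the amplitude in (i) is $O(\sigma^2)$, the supremum is $(4+o(1))/\sigma^4$ as $\sigma\to0$ even if the whole payoff $f+\alpha_t-\beta_t$ must be bounded by $1$.

For $L>24\tau$, part (ii) and Theorem 2.2(ii) show that the smallest perturbation that can prevent trajectories from merging has order $\sigma^4/L$.

Our last theorem says that these degrees of freedom can carry any dynamics. Let $\mathsf Q=[-1,1]^k$.

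**Theorem 2.4.** *Suppose $L>\tau\sqrt k$. Let $\Psi:\mathbb R^k\to\mathsf Q$ be continuous and let $\varepsilon>0$. Then there exist a driven game with finite strategy sets and $|f|\le L$, a function $\varphi:\mathcal X\to\mathbb R^k$, times $t_j=t_0+jT$ with $T>0$, and a continuous family of initial scores indexed by $y\in\mathsf Q$, such that the moments $Y_j(y)=\int\varphi\,\mathrm d\nu_{t_j}$ satisfy*

$$|Y_0(y)-y|_\infty\le\varepsilon,\qquad|Y_{j+1}(y)-\Psi(Y_j(y))|_\infty\le\varepsilon\quad\text{for all }j\ge0,\ y\in\mathsf Q.\tag{4}$$

*If $L<\tau\sqrt k$, there are $\Psi$ and $\varepsilon$ for which (4) is impossible in every game satisfying Assumptions 1 and 2.*

**Corollary 2.5.** *If $\sigma^2>2L$, any two solutions merge exponentially fast in every game satisfying Assumptions 1 and 2. If $\sigma^2<2L$, there are a driven matrix game and a scalar moment $Y_j$ such that, for every sequence of signs $(\epsilon_j)$, some solution satisfies $\epsilon_jY_j\ge\frac14$ for all $j$.*

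**Remark 2.6.** We do not treat the equality case $L=\tau\sqrt k$, and the constants $24$ and $26$ are not optimized. In Theorem 2.4, the amplitude, the number of strategies and the size of $\varphi$ may be large.

## 3 Proof of Theorem 2.2

We first state three lemmas, which are proved in Appendix A. The proof then has two steps:

- We obtain a volume estimate along all solutions after a transient, which gives (ii).
- We turn this estimate into a covering estimate and iterate it, which gives (i).

The derivative of $\Gamma$ at $z$ is $\zeta\mapsto C_m\zeta=(\zeta-\bar\zeta)m$. Here $m=\Gamma(z)$, and $\bar\zeta$ equals the $m$-mean of $\zeta$ on each of $\mathcal X$ and $\mathcal Y$. The linearization of (2) is therefore

$$\dot\zeta(\omega)=-\tau\zeta(\omega)-\int H_t(m_t;\omega,\omega')\,(C_{m_t}\zeta)(\mathrm d\omega').\tag{5}$$

By Assumption 2 and Gronwall's inequality, for each $T$ the derivative $D\Phi_{s,s+T}$ is uniformly continuous on $\mathcal B$, uniformly in $s$.

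For a bounded operator $J$ on $Z$, set $\mathrm{vol}_0(J)=1$ and

$$\mathrm{vol}_k(J)=\sup\big\{|\det(\ell_i(Jv_j))_{i,j\le k}|:\ \|v_j\|\le1,\ \|\ell_i\|_{Z^*}\le1\big\}.$$

In particular $\mathrm{vol}_1(J)=\|J\|$. We write $\|\cdot\|_2$ for the norm of $L^2(\pi)\oplus L^2(\rho)$.

**Lemma 3.1** (Volume growth). *Suppose Assumptions 1 and 2 hold, and let $J=D\Phi_{s,s+T}(z)$.*

*(a) For all $k\ge1$,* $\ \mathrm{vol}_k(J)\le(2k)^{k/2}e^{(L\sqrt k-k\tau)T}$.

*(b) Suppose Assumption 3 holds and $\|\sqrt{m_t}-\sqrt{m^*}\|_2\le a$ on $[s,s+T]$ for some $a>0$. Then* $\mathrm{vol}_k(J)\le C_{k,a}\,e^{(13aL\sqrt k-k\tau)T}$.

**Lemma 3.2** (Confinement). *Under Assumptions 1–3, the function $E(t)=\mathrm{D_{KL}}(\nu^*|\nu_t)+\mathrm{D_{KL}}(\mu^*|\mu_t)$ satisfies*

$$\|\sqrt{m_t}-\sqrt{m^*}\|_2^2\le E(t)\le e^{-\tau(t-s)/2}E(s)+4\delta^2/\tau^2 .$$

**Lemma 3.3** (Covering). *Let $r>0$ and $n\ge1$, and suppose $\mathrm{vol}_n(J)\le r^n$. Then the image of the unit ball under $J$ is covered by at most $16^n\max_{0\le j\le n}r^{-j}\mathrm{vol}_j(J)$ sets of diameter at most $(2n+4)r$.*

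*Proof of Theorem 2.2.*

*Step 1: Volume growth after a transient.* Fix $L'>L_*$. For $T_0\ge0$, put $\mathcal B_s=\Phi_{s-T_0,s}(\mathcal B)$. These sets shrink as $T_0$ grows, and $\Phi_{s,t}(\mathcal B_s)\subset\mathcal B_t$. We claim that for large $T_0$,

$$\mathrm{vol}_k(D\Phi_{s,s+T}(z))\le C_k\,e^{(L'\sqrt k-k\tau)T}\qquad\text{for all }s\in\mathbb R,\ z\in\mathcal B_s,\ T\ge0.\tag{6}$$

If $L_*=L$, this is Lemma 3.1(a). Otherwise $a=L'/(13L)$ exceeds $2\delta/\tau$. The divergence $E$ is bounded on $\mathcal B$, so Lemma 3.2 shows that the hypothesis of Lemma 3.1(b) holds after a fixed time. This proves (6).

Take $k=1$ in (6), and use Lemma 3.1(a) during the transient. This gives $\|D\Phi_{s,t}\|\le Ce^{(L'-\tau)(t-s)}$ on the convex set $\mathcal B$, which proves (ii).

*Step 2: Covering.* Choose $L'>L_*$ with $(L'/\tau)^2<d$, and an integer $n$ with $L'\sqrt n<n\tau/2$. Put $r=e^{-\tau T/2}$. For large $T$, (6) gives $\mathrm{vol}_n\le r^n$. Also, $L'\sqrt j-j\tau/2\le L'^2/(2\tau)$ for every $j$.

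For $z\in\mathcal B_s$, Lemma 3.3 therefore covers the image of the unit ball under $D\Phi_{s,s+T}(z)$ by

$$N_T=C'e^{L'^2T/(2\tau)}$$

sets of diameter at most $(2n+4)r$, where $C'$ does not depend on $T$. Put $\lambda=(2n+6)r$. As $T\to\infty$, the ratio $\log N_T/\log(1/\lambda)$ tends to $(L'/\tau)^2$. Fix $T$ such that $\lambda<1$ and $N_T\le\lambda^{-d}$.

Choose $\varepsilon_0>0$ such that, on $\mathcal B$, the first order Taylor remainder of $\Phi_{s,s+T}$ is at most $r\varepsilon$ for increments of size at most $\varepsilon\le\varepsilon_0$. Then $\Phi_{s,s+T}$ maps any subset of $\mathcal B_s$ of diameter at most $\varepsilon\le\varepsilon_0$ into at most $\lambda^{-d}$ subsets of $\mathcal B_{s+T}$ of diameter at most $\lambda\varepsilon$.

By Duhamel's formula, $\mathcal B_s$ lies within $Re^{-\tau T_0}$ of the closed convex hull of $0$ and the range of $-G/\tau$. This hull is compact by Assumption 1. After enlarging $T_0$, every $\mathcal B_s$ is thus covered by $N_0$ sets of diameter at most $\varepsilon_0$, with $N_0$ independent of $s$.

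By induction, $\Phi_{t-T_0-jT,\,t}(\mathcal B)$ is covered by $N_0\lambda^{-jd}$ sets of diameter at most $\lambda^j\varepsilon_0$. This set contains $\Phi_{s,t}(\mathcal B)$ whenever $s\le t-T_0-jT$. Taking the least $j$ with $\lambda^j\varepsilon_0\le\varepsilon$ proves the covering bound.

Finally, $\mathcal A_t\subset\Gamma(\Phi_{s,t}(\mathcal B))$ for every $s\le t$, and $\Gamma$ is Lipschitz for both distances. This gives the dimension bound. ∎

## A Technical results and proofs

We first record a consequence of convexity-concavity. It gives $F_t(\nu',\mu)-F_t(\nu,\mu')\ge\int G_t(m)\,\mathrm d(m'-m)$. Exchanging $m$ and $m'$ and adding, we obtain

$$\int\big(G_t(m')-G_t(m)\big)\,\mathrm d(m'-m)\ge0.\tag{7}$$

### A.1 Proof of Lemma 3.1

Take $s=0$. Consider $k$ solutions of (5) with initial values $v_1,\dots,v_k$ in the unit ball. Multiply them by $e^{\tau t}$ and collect them in $\zeta=(\xi,\eta):\Omega\to\mathbb R^k$. Initially $\zeta\zeta^\top\preceq kI$ at every point.

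Let $\Sigma^\nu=\mathrm{Cov}_{\nu_t}(\xi)$ and $\Sigma^\mu=\mathrm{Cov}_{\mu_t}(\eta)$. By (5) and the Cauchy-Schwarz inequality, for every $b\in\mathbb R^k$ and $x\in\mathcal X$,

$$|b\cdot\dot\xi(x)|\le L_{\mathcal X}(b^\top\Sigma^\nu b)^{1/2}+L_0(b^\top\Sigma^\mu b)^{1/2}.\tag{8}$$

The symmetric bound holds for $\eta$.

Both parts use the following observation. Suppose that at time $T$ we have $\zeta\zeta^\top\preceq W$ everywhere, with $W$ positive definite. For $\|\ell_i\|\le1$, the vector $\ell_i(\zeta)\in\mathbb R^k$ satisfies $(b\cdot\ell_i(\zeta))^2\le\|b\cdot\zeta\|^2\le b^\top Wb$ for all $b$. Hence $|W^{-1/2}\ell_i(\zeta)|\le1$, and Hadamard's inequality gives

$$|\det(\ell_i(Jv_j))|\le e^{-k\tau T}(\det W)^{1/2}.\tag{9}$$

*Step 1: Enclosing ellipsoids for (a).* Let $P_0=Q_0=kI$ and

$$\dot P=\frac L{\sqrt k}P+\sqrt k\Big(L_0\Sigma^\mu+\frac{L_{\mathcal X}^2}{L_1}\Sigma^\nu\Big),\qquad\dot Q=\frac L{\sqrt k}Q+\sqrt k\Big(L_0\Sigma^\nu+\frac{L_{\mathcal Y}^2}{L_1}\Sigma^\mu\Big).$$

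The terms containing $L_1$ are omitted if $L_1=0$. Both matrices remain positive definite. By (8) and Young's inequality,

$$\frac{\mathrm d}{\mathrm dt}(b\cdot\xi)^2\le\frac{L_0+L_1}{\sqrt k}(b\cdot\xi)^2+\sqrt k\;b^\top\Big(L_0\Sigma^\mu+\frac{L_{\mathcal X}^2}{L_1}\Sigma^\nu\Big)b .$$

Comparison with the equation for $P$ gives $\xi\xi^\top\preceq P$. Likewise $\eta\eta^\top\preceq Q$. Thus $\xi^\top P^{-1}\xi\le1$ and $\eta^\top Q^{-1}\eta\le1$ pointwise. Integrating,

$$\operatorname{tr}(P^{-1}\Sigma^\nu)\le1,\qquad\operatorname{tr}(Q^{-1}\Sigma^\mu)\le1.\tag{10}$$

*Step 2: The Lyapunov function for (a).* Put $N=P+iQ$. A real congruence diagonalizes $P$ and $Q$ simultaneously, with positive entries $p_j$ and $q_j$. In that basis, $\operatorname{Re}N^{-1}$ has entries $p_j/(p_j^2+q_j^2)$, and $\operatorname{Re}(iN^{-1})$ has entries $q_j/(p_j^2+q_j^2)$. It follows that

$$\operatorname{Re}N^{-1}\preceq P^{-1},\quad\operatorname{Re}N^{-1}\preceq\tfrac12Q^{-1},\quad\operatorname{Re}(iN^{-1})\preceq Q^{-1},\quad\operatorname{Re}(iN^{-1})\preceq\tfrac12P^{-1},$$

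and that $\det(P+Q)\le2^{k/2}|\det N|$. Using (10),

$$\frac{\mathrm d}{\mathrm dt}\log|\det N|=\operatorname{Re}\operatorname{tr}(N^{-1}\dot N)\le L\sqrt k+\sqrt k\Big(\frac{L_0}2+\frac{L_{\mathcal X}^2}{L_1}+\frac{L_0}2+\frac{L_{\mathcal Y}^2}{L_1}\Big)=2L\sqrt k .$$

Since $|\det N_0|=(\sqrt2k)^k$, we get $\det(P_T+Q_T)\le(2k)^ke^{2L\sqrt kT}$. Now (9) with $W=P_T+Q_T$ proves (a).

*Step 3: The Lyapunov function for (b).* We may assume $L>0$. Let $\hat\zeta$ be $\zeta$ minus its $m^*$-mean on each of $\mathcal X$ and $\mathcal Y$, and set

$$\Sigma^*=\int\hat\zeta\hat\zeta^\top\mathrm dm^*,\qquad\widetilde\Sigma=\int\hat\zeta\hat\zeta^\top\mathrm dm_t\succeq\Sigma^\nu+\Sigma^\mu .$$

By (8), $|b\cdot\dot\zeta|\le L(b^\top\widetilde\Sigma b)^{1/2}$. Put $c=aL/\sqrt k$, and now define $P$ by $P_0=kI$ and $\dot P=cP+c^{-1}L^2\widetilde\Sigma$. As in Step 1, $\zeta\zeta^\top\preceq P$. Let

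$$M=\Sigma^*+\frac{a^2}kP .$$

We will show that $\frac{\mathrm d}{\mathrm dt}\log\det M\le26aL\sqrt k$. Since $M_0\preceq(2k+a^2)I$, part (b) then follows from (9) with $W=ka^{-2}M_T$.

Fix a time, and make a constant linear change of coordinates in $\mathbb R^k$ so that $M=I$ at that time. We must bound $\operatorname{tr}\dot M$. In these coordinates $\Sigma^*\preceq I$, $|\zeta|\le\sqrt k/a$ and $|\hat\zeta|\le2\sqrt k/a$. Hence

$$\|\hat\zeta\sqrt{m^*}\|_2\le\sqrt k,\qquad\|\hat\zeta(\sqrt{m_t}-\sqrt{m^*})\|_2\le2\sqrt k .$$

Consequently $\operatorname{tr}\widetilde\Sigma\le9k$ and $\|\hat\zeta(\sqrt{m_t}+\sqrt{m^*})\|_2\le4\sqrt k$. Since $a^2L^2/k=c^2$,

$$\frac{a^2}k\operatorname{tr}\dot P\le ck+9ck=10aL\sqrt k .$$

For the other term, define $g(\omega')=\int H_t(m_t;\omega,\omega')\hat\zeta(\omega)\,m^*(\mathrm d\omega)$. The Cauchy-Schwarz inequality and $\Sigma^*\preceq I$ give $|g|\le L$. By (5),

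$$\operatorname{tr}\dot\Sigma^*=-2\int g\cdot\mathrm d(C_{m_t}\zeta).$$

The measures $m_t$ and $m^*$ have bounded ratios. So for each component $\zeta_j$ and small $r$, the measure $m_t+rC_{m^*}\zeta_j$ is a pair of probability measures. Apply (7) to this pair and $m_t$, divide by $r^2$, let $r\to0$ and sum over $j$. This yields $\int g\cdot\mathrm d(C_{m^*}\zeta)\ge0$.

Let $\bar g$ be the $m_t$-mean of $g$ on each of $\mathcal X$ and $\mathcal Y$. Then

$$\int g\cdot\mathrm d(C_{m_t}\zeta-C_{m^*}\zeta)=\int(g-\bar g)\cdot\hat\zeta\,\mathrm d(m_t-m^*).$$

Factor $m_t-m^*=(\sqrt{m_t}-\sqrt{m^*})(\sqrt{m_t}+\sqrt{m^*})$. The right side is then at most $2L\cdot a\cdot4\sqrt k$ in absolute value. Therefore $\operatorname{tr}\dot\Sigma^*\le16aL\sqrt k$, and $\operatorname{tr}\dot M\le26aL\sqrt k$. ∎

### A.2 Proof of Lemma 3.2

The first inequality is the usual comparison of Hellinger distance with relative entropy. For the second, we add a forcing term to the Lyapunov computation of Lascu et al. (2024). From $\dot E=\int\dot z_t\,\mathrm d(m_t-m^*)$ we get

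$$\dot E=-\int\Big[\tau(z_t-z^*)+\big(G_t(m_t)-G_t(m^*)\big)+\big(G_t(m^*)+\tau z^*\big)\Big]\mathrm d(m_t-m^*).$$

The first term integrates to $\tau$ times the symmetrized relative entropy, which is at least $\tau E$. The second has nonnegative integral by (7). The integral of the third has absolute value at most $2\delta\sqrt E$, by Pinsker's inequality. Hence

$$\dot E\le-\tau E+2\delta\sqrt E\le-\frac\tau2E+\frac{2\delta^2}\tau,$$

and Gronwall's inequality concludes the proof. ∎

### A.3 Proof of Lemma 3.3

Let $\Theta=\max_{0\le j\le n}r^{-j}\mathrm{vol}_j(J)$. Since $r^{-n}\mathrm{vol}_n\le1=\mathrm{vol}_0$, the maximum is attained at some $j<n$. For this $j$ we have $\mathrm{vol}_{j+1}\le r\,\mathrm{vol}_j$. If $j=0$, then $\|J\|\le r$ and one set suffices.

Otherwise, choose $v_1,\dots,v_j$ and $\ell_1,\dots,\ell_j$ in the unit balls so that $M=(\ell_i(Jv_l))$ satisfies $|\det M|\ge\frac12\mathrm{vol}_j$. Write $\Lambda v=(\ell_i(Jv))_{i\le j}$.

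Let $\|v\|\le1$ and $\|\ell\|\le1$. Cramer's rule gives $\Lambda v\in M[-2,2]^j$. It also gives $(\ell(Jv_l))_l=b^\top M$ for some $b\in[-2,2]^j$ depending only on $\ell$. Bordering $M$ with $v$ and $\ell$, we obtain

$$|\det M|\,|\ell(Jv)-b\cdot\Lambda v|\le\mathrm{vol}_{j+1},\qquad\text{so}\qquad|\ell(Jv)-b\cdot\Lambda v|\le2r .$$

If $\Lambda v$ and $\Lambda v'$ lie in the same cube of a grid of side $r$, it follows that $\|Jv-Jv'\|\le(2j+4)r$.

The number of grid cubes meeting $M[-2,2]^j$ is at most $r^{-j}$ times the volume of the zonotope $M[-2,2]^j+[-r,r]^j$. This volume is the sum of the absolute determinants of all choices of $j$ among its $2j$ generating segments. There are at most $4^j$ terms. Each equals $4^i(2r)^{j-i}$ times the absolute value of an $i\times i$ minor of $M$, so it is at most $4^jr^j\Theta$. The number of cubes is therefore at most $16^j\Theta$. ∎

## B Example: zero-sum games with many unstable directions

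In this section we prove Theorem 2.3.

*Step 1: A travelling wave.* Let $S=\{\pm e_1,\dots,\pm e_k\}\subset\mathbb R^k$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Take $\mathcal X=S\times\mathbb T$ and $\mathcal Y=\{\pm1\}^k\times\mathbb T$, with uniform reference measures. For $\ell,b\ge0$ and an odd trigonometric polynomial $\kappa$ with $|\kappa|\le1$, set

$$f\big((s,\theta),(s',\theta')\big)=-\ell\sqrt k\,\langle s,s'\rangle\,\kappa(\theta-\theta')-b\sin2(\theta-\theta').$$

Since $|\langle s,s'\rangle|=1$, we have $|f|\le\ell\sqrt k+b$.

Let $w$ be $K\cos\theta$ or $K\cos2\theta$. Let $\lambda$ be the probability measure on $\mathbb T$ proportional to $e^w$, and let $c>0$. Define $\alpha_t(\theta)=\beta_t(\theta)=\alpha(\theta-ct)$, where

$$\alpha(\theta)=cw'(\theta)-\tau w(\theta)+b\int\sin2(\theta-\theta')\,\lambda(\mathrm d\theta').$$

Substitution in (2) shows that $u_t=v_t=w(\theta-ct)$ is a periodic solution of the driven game (3).

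*Step 2: Reduction to a scalar eigenvalue problem.* Along this solution, $s$ and $s'$ are centred and independent of the angles, with covariance matrices $I/k$ and $I$. For $e\in\mathbb R^k$, insert

$$\xi=\sqrt k\,\langle s,e\rangle\,q_t(\theta-ct),\qquad\eta=\langle s',e\rangle\,q_t(\theta'-ct)$$

in (5). The term containing $b$ contributes nothing. Because $\kappa$ is odd, both components reduce to the same equation $\dot q=(\mathcal M-\tau)q$, where

$$\mathcal Mq(\theta)=cq'(\theta)+\ell\int\kappa(\theta-\theta')q(\theta')\,\lambda(\mathrm d\theta').$$

We regard $\mathcal M$ as a matrix acting on trigonometric polynomials of degree at most $\deg\kappa$. We claim that if $\mathcal M$ has an eigenvalue with real part greater than $\tau$, then the attractor contains a $k$-dimensional disc.

Consider the scores that are affine in $s$ and $s'$, are trigonometric polynomials of degree at most $\max\{2,\deg\kappa\}$ in the angles, and have mean zero on $\mathcal X$ and on $\mathcal Y$. They form a finite-dimensional space that is invariant under (2), and $\Gamma$ is a smooth embedding on it. Since $e$ is arbitrary, the period map on this space has at least $k$ eigenvalues of modulus greater than one at the travelling wave.

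By the strong unstable manifold theorem (Hirsch et al., 1977), a fixed point of a smooth local diffeomorphism lies on a $C^1$ disc tangent to the generalized eigenspace of its eigenvalues of modulus greater than one, and backward orbits in this disc converge to the fixed point. The solutions through the disc are thus bounded on $\mathbb R$. This proves the claim.

*Step 3: Proof of (i).* Take $\ell=(1+\varepsilon)\tau$, $b=0$ and $w=K\cos\theta$, so that $|f|\le L$. First replace $\lambda$ by the Dirac mass at $0$. For $\gamma>0$, the function

$$q_\gamma(\theta)=\int_0^\infty e^{-\gamma r}\kappa(\theta+cr)\,\mathrm dr$$

satisfies $\gamma q_\gamma-cq_\gamma'=\kappa$. Hence $\mathcal Mq_\gamma=\gamma q_\gamma$ whenever $\ell q_\gamma(0)=1$.

If $\kappa$ were $\operatorname{sign}\sin$, then $\ell q_\tau(0)$ would tend to $\ell/\tau>1$ as $c\to0$. So we can fix a small $c$, and then let $\kappa$ be a Fejér mean of $\operatorname{sign}\sin$ of high order, such that $\ell q_\tau(0)>1$. Since $q_\gamma(0)\le1/\gamma$, there is $\gamma>\tau$ with $\ell q_\gamma(0)=1$.

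As $K\to\infty$, the measure $\lambda$ converges weakly to the Dirac mass, and the matrix $\mathcal M$ converges with it. For large $K$, it therefore has an eigenvalue with real part greater than $\tau$.

The choices of $c/\tau$, $\kappa$ and $K$ depend only on $\varepsilon$. The amplitude is at most $K(c+\tau)=C_\varepsilon\tau$.

*Step 4: Proof of (ii).* Take $\kappa=\sin$, $K=\min\{1,\delta/\tau\}$, $w=K\cos2\theta$ and $\ell=L/(4\sqrt k)$. Put $\chi=\int\cos2\theta\,\mathrm d\lambda$. For $|x|\le1$ we have $x\sinh x\ge x^2$ and $\cosh x\le1+x^2$, which gives $\chi\ge K/3$.

Choose $c=\ell/2$ and $b=K\ell/\chi\le3\ell$. Then $|f|\le L$. The first and third terms of $\alpha$ cancel, so $\alpha=-\tau w$ and the amplitude is $\tau K\le\delta$.

A direct computation gives

$$\mathcal M\cos=\frac{\ell\chi}2\sin,\qquad\mathcal M\sin=\frac{\ell\chi}2\cos .$$

Thus $\mathcal M$ has the eigenvalue $\ell\chi/2\ge LK/(24\sqrt k)>\tau$. ∎

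## C Example: zero-sum games that imitate any dynamics

In this section we prove Theorem 2.4 and Corollary 2.5. We divide the strategies into blocks, which the linear terms activate one after another. Each block then influences later blocks in a way that we can prescribe. The zero-sum constraint forces a reaction on the earlier blocks, but this reaction has decayed by the time they are used again.

Throughout, $|\cdot|$ is the maximum norm.

### C.1 Circuits

Assume $L>\tau\sqrt k$. Choose $h>0$ small and $M$ large so that the weights $g_j=(L/\sqrt k)he^{-\tau jh}$ satisfy $g_1+\dots+g_M>1$.

Let $S=\{\pm e_1,\dots,\pm e_k\}$ and $S'=\{\pm1\}^{k\times D}$, where $D$ is chosen later. The columns of $s'\in S'$ are denoted $s'_1,\dots,s'_D$. For a function $U$ on $S$ or $S'$, let $\mathrm{sm}(U)$ be the probability vector proportional to $e^U$, and put

$$\overline{\mathrm{sm}}(U)=\int_0^he^{-\tau(h-r)}\,\mathrm{sm}(e^{-\tau r}U)\,\mathrm dr .$$

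The mean of $s$ under $\mathrm{sm}(\langle p,s\rangle)$ is $p/k+O(|p|^2)$. The mean of $s_1'$ under $\mathrm{sm}(\langle q,s'_1\rangle)$ is $q+O(|q|^2)$.

A *circuit* of length $N$ is a family of $S\times S'$ matrices $A_{nl},B_{nl}$, for $0\le l<n\le N$, with entries in $[-L,L]$. We require that $B_{Nl}=0$ and that $A_{Nl}(s,s')$ be linear in $s$. A circuit defines the recursion

$$U_n=\sum_{l<n}e^{-\tau(n-l-1)h}A_{nl}\,\overline{\mathrm{sm}}(V_l),\qquad V_n=\sum_{l<n}e^{-\tau(n-l-1)h}B_{nl}^\top\,\overline{\mathrm{sm}}(U_l).\tag{11}$$

The input $(U_0,V_0)=(\langle p,\cdot\rangle,0)$ produces an output $(U_N,V_N)=(\langle\mathsf C(p),\cdot\rangle,0)$. We say that the circuit *computes* $\mathsf C:\mathbb R^k\to\mathbb R^k$. Identifying the last layer of one circuit with the first layer of another composes the two maps.

**Lemma C.1.** *Let $\varepsilon'\in(0,\frac12]$. For every sufficiently small $\varrho>0$, there are $D$ and a circuit such that $|\mathsf C(p)-\varrho\Psi(p/\varrho)|\le\varepsilon'\varrho$ for $|p|\le2\varrho$.*

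*Proof. Step 1: An amplifier.* Take $A_{nl}=B_{nl}=L\langle s,s_1'\rangle$ for $n-l\le M$, and zero otherwise. Then $U_n=\langle p_n,s\rangle$ and $V_n=\langle q_n,s'_1\rangle$, where $p_n$ and $q_n$ are smooth functions of $p$ that do not depend on $D$.

To first order, $p_n=a_np$ and $\sqrt k\,q_n=b_np$. Here $a_0=1$, $b_0=0$, both sequences vanish at negative indices, and for $n\ge1$,

$$a_n=\sum_{j=1}^Mg_jb_{n-j},\qquad b_n=\sum_{j=1}^Mg_ja_{n-j}.$$

The sums $a_n+b_n$ are positive. Their minimum over $M$ consecutive nonnegative indices grows by at least the factor $\sum g_j>1$ every $M$ steps. Since $a_{n+1}\ge g_1b_n$, the sequence $(a_n)$ is unbounded.

Stop at an $N$ with $a_N\ge2$, multiply each $A_{Nl}$ by $2/a_N$, and set $B_{Nl}=0$. The resulting circuit computes a map $\mathsf M$ with $|\mathsf M(p)-2p|\le C|p|^2$ for $|p|\le1$, where $C\ge1$ is independent of $D$.

As in Koenigs' linearization, we have

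$$|\mathsf M^n(2^{-n}p)-p|\le2C|p|^2\qquad\text{for all }n\text{ and }|p|\le\frac1{2C}.\tag{12}$$

Indeed, the points $x_j=2^{n-j}\mathsf M^j(2^{-n}p)$ satisfy $|x_{j+1}-x_j|\le C2^{j-n-1}|x_j|^2$. Induction gives $|x_j|\le2|p|$, and summing gives (12).

*Step 2: A weak nonlinearity.* Consider (11) with $N=2$ and only two nonzero matrices,

$$B_{10}=L\Big\langle s,\frac1D\sum_{l}s'_l\Big\rangle,\qquad A_{21}=\langle s,\psi(s')\rangle,$$

where $\psi:S'\to\mathbb R^k$. For the moment we ignore the bound on $A_{21}$.

We have $V_1=\langle q(p),D^{-1}\sum_ls'_l\rangle$, where $q(p)$ does not depend on $D$. Its derivative at $0$ is $(Lhe^{-\tau h}/k)I$, so $q$ is injective on $\{|p|\le2\varrho\}$ for small $\varrho$. The output is $\sum_{s'}\psi(s')\,\overline{\mathrm{sm}}(V_1)(s')$.

Under $\mathrm{sm}(e^{-\tau r}V_1)$, the entries $s'_{il}$ are independent, with means $\tanh(e^{-\tau r}q_i/D)$. Fix integers $n_1,\dots,n_k\ge0$. For large $D$, the function $\prod_i\prod_{l\le n_i}(Ds'_{il})$ therefore yields the output

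$$\int_0^he^{-\tau(h-r)}\prod_i\big(D\tanh(e^{-\tau r}q_i/D)\big)^{n_i}\,\mathrm dr .$$

As $D\to\infty$, this converges locally uniformly to a positive multiple of $\prod_iq_i^{n_i}$. By the Stone-Weierstrass theorem, we can choose $D$ and $\psi$ so that the output is within $\varepsilon'\varrho/2$ of $\varrho\Psi(p/\varrho)$ for $|p|\le2\varrho$.

*Step 3: Composition.* Replace $\psi$ by $2^{-n}\psi$, with $n$ so large that $|A_{21}|\le L$, and append $n$ amplifiers. By (12), the additional error is at most $8C\varrho^2$. This is below $\varepsilon'\varrho/2$ for small $\varrho$. ∎

### C.2 Proof of Theorem 2.4

*Step 1: The game.* Take a circuit of length $N$ from Lemma C.1. Join $n_0\ge3$ copies of it into a ring, with layers indexed by $\mathbb Z_{n_0N}$. Let $\mathcal X=\mathbb Z_{n_0N}\times S$ and $\mathcal Y=\mathbb Z_{n_0N}\times S'$, with uniform reference measures. Whenever layer $l$ precedes layer $n$ within one copy, set

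$$f\big((n,s),(l,s')\big)=-A_{nl}(s,s'),\qquad f\big((l,s),(n,s')\big)=B_{nl}(s,s').$$

All other entries are zero. Since $n_0\ge3$, no entry is assigned twice. We have $|f|\le L$, and blocks with equal indices do not interact. Put

$$w_t(n)=K\cos\frac{2\pi\big(t-(n+\frac12)h\big)}{n_0Nh},\qquad\alpha_t=\beta_t=-(\dot w_t+\tau w_t).$$

Writing $u=w+\tilde u$ and $v=w+\tilde v$, equation (2) becomes

$$\dot{\tilde u}=-\tau\tilde u-f\mu_t,\qquad\dot{\tilde v}=-\tau\tilde v+f^\top\nu_t.\tag{13}$$

For $y\in\mathsf Q$, start from $\tilde u_0(0,s)=\varrho\langle y,s\rangle$, with all other entries of $\tilde u_0,\tilde v_0$ equal to zero. For $\varrho\le1$, both $|\tilde u_t|$ and $|\tilde v_t|$ stay at most $\max\{1,L/\tau\}$.

*Step 2: The flow runs the circuit.* For $n\ge0$, call $(nh,(n+1)h)$ the $n$-th slot, and read block indices modulo $n_0N$. During this slot, $w_t$ has its unique maximum at block $n$. Hence the mass of $\nu_t$ and $\mu_t$ outside block $n$ tends to zero as $K\to\infty$, both at the midpoint and after integration over the slot. The convergence is uniform in $n$ and $y$. We write $o(1)$ for errors of this kind.

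Let $U_n=\tilde u_{nh}(n,\cdot)$ and $V_n=\tilde v_{nh}(n,\cdot)$. Because equal blocks do not interact, (13) gives $\tilde u_{nh+r}(n,\cdot)=e^{-\tau r}U_n+o(1)$ for $0\le r\le h$. Therefore

$$\int_0^he^{-\tau(h-r)}\nu_{nh+r}\,\mathrm dr=\delta_n\otimes\overline{\mathrm{sm}}(U_n)+o(1),$$

and the same holds for $\mu$ and $V_n$.

Now apply Duhamel's formula to (13) on block $n$, up to time $nh$. The contributions are as follows.

- The earlier slots of the current copy give the sums in (11).
- Any other earlier slot $l$ whose block interacts with block $n$ has $n-l\ge(n_0-1)N$. Together these slots contribute at most $(L/\tau)e^{-\tau h((n_0-1)N-1)}$.
- For $n\ge1$, the initial value contributes at most $e^{-\tau hn_0N}$.
- The errors from the individual slots carry geometrically decreasing weights, so their sum is $o(1)$.

Given $\vartheta>0$, we can thus choose first $n_0$ and then $K$ so that (11) holds with additive errors at most $\vartheta$. This is true in every successive copy, for all time and all $y$.

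*Step 3: Reading the result.* In the last layer of a circuit, the right side of (11) is linear in $s$ for $U$ and zero for $V$, whatever its arguments. So $(U_{jN},V_{jN})$ is within $\vartheta$ of $(\langle p_j,\cdot\rangle,0)$. Here $p_0=\varrho y$, and $p_{j+1}$ is one fixed continuous function of $p_j$ and of the errors in the $j$-th copy. This function equals $\mathsf C(p_j)$ when the errors vanish.

For small $\vartheta$, uniform continuity and induction give

$$|p_j|\le2\varrho,\qquad|p_{j+1}-\varrho\Psi(p_j/\varrho)|\le2\varepsilon'\varrho .$$

Let $t_j=(jN+\frac12)h$ and $\varphi(n,s)=k\varrho^{-1}e^{\tau h/2}s$. Then

$$Y_j=p_j/\varrho+O(\varrho)+O\big((\vartheta+o(1))/\varrho\big),$$

with implied constants depending only on $k$ and $\tau h$. Choose $\varrho$, the circuit, $\vartheta$, $n_0$ and $K$, in this order, so that $|Y_j-p_j/\varrho|\le\varepsilon'$. Since $\Psi$ is uniformly continuous on $3\mathsf Q$, (4) follows if $\varepsilon'$ was chosen small enough.

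*Step 4: The converse.* Let $L<\tau\sqrt k$. Take $\Psi_i(y)=\max\{-1,\min\{1,2y_i\}\}$ and $\varepsilon=\frac14$, and suppose that (4) holds.

On the face $y_i=1$, induction shows that the $i$-th coordinate of $Y_j$ is at least $\frac34$ for all $j$. On the opposite face it is at most $-\frac34$. The Poincaré-Miranda theorem states that a continuous map $\mathsf Q\to\mathbb R^k$ has a zero if, for each $i$, its $i$-th coordinate has opposite signs on the two faces $y_i=\pm1$. Applied to the translates of $Y_j$, it gives $Y_j(\mathsf Q)\supset\frac34\mathsf Q$ for every $j$.

The initial scores form a bounded set, and moments are Lipschitz functions of the scores. Choose $d$ with $(L/\tau)^2<d<k$. For every small $r$, Theorem 2.2(i) with $j$ large then covers $\frac34\mathsf Q$ by $O(r^{-d})$ sets of diameter $O(r)$. This is impossible for a $k$-dimensional cube. ∎

### C.3 Proof of Corollary 2.5

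The first statement is Theorem 2.2(ii). For the second, apply Theorem 2.4 with $k=1$, $\Psi(y)=\sin2\pi y$ and $\varepsilon=\frac14$.

Suppose that $I$ is a closed interval with $Y_j(I)\supset[-\frac34,\frac34]$. This holds for $j=0$ and $I=[-1,1]$. Some closed subinterval $I'$ is then mapped by $Y_j$ exactly onto $\epsilon_j[\frac14,\frac34]$.

The function $\Psi$ takes the values $1$ and $-1$ at the endpoints of $\epsilon_j[\frac14,\frac34]$. Hence (4) gives $Y_{j+1}(I')\supset[-\frac34,\frac34]$, and the construction can be repeated. Any point in the intersection of the resulting nested intervals gives the required solution. ∎
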